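# Exact mean-field theory and dimensionality collapse in random Boltzmann machines with Gaussian biases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlations in Boltzmann machines, and the dimensionality computed from them, are usually estimated by mean-field approximations. We determine when these estimates are exact for connected machines with a fixed number of wide layers, independent centered Gaussian weights, and independent centered Gaussian biases of positive variance. Restricted and deep Boltzmann machines are included. The answer depends on one number, the de Almeida–Thouless parameter $\rho$. For $\rho\le1$, the replica-symmetric free energy is exact. For $\rho<1$, the overlap concentrates, the covariance matrix equals the Bethe linear-response series in normalized Frobenius norm, and the dimensionality of each layer is an explicit positive fraction of its width. For $\rho\ge1$, this fraction tends to zero in every layer. The proof uses neither convexity of the interaction nor a Parisi formula.

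---

*Introduction.*—Boltzmann machines are basic generative models, and stacking them gives a hierarchy of representations [1]. Huang [2] proposed to measure the complexity of a representation by the participation ratio of its covariance matrix. His study of generative networks starts from a restricted Boltzmann machine (RBM) with Gaussian weights and biases, whose covariance he estimates by the Bethe approximation and linear response. Related approximations go back to Thouless, Anderson and Palmer (TAP) [3] and are widely used for RBMs [4]. They are expected to hold up to the de Almeida–Thouless (AT) instability [5]. The dimensionality is a demanding test of this expectation, because it depends on all $N^2$ correlations at their natural scale $N^{-1/2}$.

With centered Gaussian biases, the AT condition is known to delimit the replica-symmetric free energy for a single population [6], and for several populations whose matrix of weight variances is positive semidefinite [7]. These results rest on the Parisi formula, and hence on the sign of the remainder in Guerra's interpolation [8,9]. Without lateral connections the variance matrix is indefinite, and that sign is lost. For such machines, the replica-symmetric solution [10] has been established under high-temperature conditions [11,12], and the AT surface has been obtained as a local stability criterion [12,13]. Mourrat proved a general one-sided bound on the free energy [14], and Chen, Issa and Mourrat identified its limit for centered Ising spins [15]. Free-energy limits do not, however, control correlations of size $N^{-1/2}$. Rigorous formulas for the covariance matrix are known for the Sherrington–Kirkpatrick model at high temperature and zero field [16].

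Here we treat an arbitrary connected variance matrix, with centered Gaussian biases of positive variance, and obtain two results. (i) The mean-field predictions for the free energy, the overlap and the covariance hold in the whole open AT region. To our knowledge, this was not known even for the RBM. (ii) The dimensionality of a layer is proportional to its width exactly in this region, where we compute it.

*A layered Boltzmann machine.*—There are $d$ layers, and layer $s$ has $N_s=\alpha_sN$ neurons $\sigma_i=\pm1$. The depth and the ratios $\alpha_s>0$ are fixed, and $N\to\infty$ along values for which all $N_s$ are integers. The distribution of the activity is

$$
\mu(\sigma)=\frac{e^{H(\sigma)}}{Z},\qquad H(\sigma)=H_0(\sigma)+b\cdot\sigma,\qquad H_0(\sigma)=\tfrac12\sigma^{T}\mathbf w\sigma. \tag{1}
$$

For distinct neurons $i\in s$ and $j\in t$, we take $w_{ij}=w_{ji}\sim\mathcal N(0,g_{st}/N)$ and $b_i\sim\mathcal N(0,\theta_s)$, all independent, with $w_{ii}=0$. We assume throughout that every $\theta_s>0$, that $g\ne0$, and that the pairs with $g_{st}>0$ connect all layers. Lateral connections are allowed. Brackets $\langle\cdot\rangle$ average over independent samples from $\mu$, and $\mathbb E$ averages over Gaussian variables.

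Put $M_{st}=g_{st}\alpha_t$, and let $z$ be standard normal. The mean-field equations

$$
q_s=\mathbb E\tanh^2(\sqrt{v_s}\,z),\qquad v=\theta+Mq \tag{2}
$$

have a unique solution in $[0,1]^d$ (Appendix A). Define

$$
\kappa_s=\mathbb E\,\mathrm{sech}^4(\sqrt{v_s}\,z),\qquad \boldsymbol\kappa=\mathrm{diag}(\kappa_s),\qquad \rho=\text{spectral radius of }\boldsymbol\kappa M. \tag{3}
$$

The AT surface is $\rho=1$. With $Q(r)=\sum_s\alpha_sr_s(Mr)_s$ and $\psi(v)=\mathbb E\ln2\cosh(\sqrt v z)$, the replica-symmetric prediction for $f_N=N^{-1}\mathbb E\ln Z$ is

$$
f_{\rm RS}=\sum_s\alpha_s\psi(v_s)+\tfrac14Q(1-q).
$$

The overlap $R(x,y)\in\mathbb R^d$ has components $R_s(x,y)=N_s^{-1}\sum_{i\in s}x_iy_i$. We write $R$ for the overlap of two samples.

**Theorem 1.** *If $\rho\le1$, then $f_N\to f_{\rm RS}$. If $\rho<1$, then $\mathbb E\langle|R-q|^2\rangle=O(1/N)$, and for every $\epsilon>0$ there is $c>0$ such that $\mathbb E\,\mu^{\otimes2}(|R-q|>\epsilon)\le e^{-cN}$ for large $N$.*

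Let $m_i=\langle\sigma_i\rangle$, $\chi_i=1-m_i^2$ and $C_{ij}=\langle\sigma_i\sigma_j\rangle-m_im_j$. The Bethe approximation transmits correlations along paths as if the network were a tree. The contribution of paths of length $k$ is

$$
(\mathbf P_k)_{ij}=\sum_{\substack{i=i_0,\dots,i_k=j\\ \text{distinct}}}\chi_{i_0}w_{i_0i_1}\chi_{i_1}\cdots w_{i_{k-1}i_k}\chi_{i_k},\qquad \mathbf P_0=\mathrm{diag}(\chi_i). \tag{4}
$$

**Theorem 2.** *If $\rho<1$, then*

$$
\lim_{n\to\infty}\lim_{N\to\infty}\frac1N\,\mathbb E\Big\|\mathbf C-\sum_{k=0}^n\mathbf P_k\Big\|_F^2=0. \tag{5}
$$

*Moreover, with the Onsager term $\mathbf O=\mathrm{diag}(\sum_jw_{ij}^2\chi_j)$, the linear-response equation holds in probability:*

$$
N^{-1/2}\big\|\mathbf C-\mathbf P_0-\mathbf P_0(\mathbf w-\mathbf O)\mathbf C\big\|_F\to0. \tag{6}
$$

The normalization in Eq. (5) makes the root-mean-square error per entry small compared with $N^{-1/2}$. Following Ref. [2], the normalized dimensionality of layer $s$ is defined from the corresponding block of the covariance:

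$$
\tilde D_s=\frac{(\mathrm{tr}\,\mathbf C_{ss})^2}{N_s\,\mathrm{tr}\,\mathbf C_{ss}^2}.
$$

**Theorem 3.** *For every layer $s$, in probability,*

$$
\tilde D_s\longrightarrow
\begin{cases}
\dfrac{(1-q_s)^2}{[(\boldsymbol\kappa^{-1}-M)^{-1}]_{ss}}>0,&\rho<1,\\[3mm]
0,&\rho\ge1.
\end{cases} \tag{7}
$$

*For $\rho\ge1$ one has $N^{-1}\mathrm{tr}\,\mathbf C_{ss}^2\to\infty$ in probability. In particular, the expansion (5) fails there.*

The main step of the proof replaces Guerra's bound. We increase the bias variances and charge for the increase at its mean-field rate. At the optimal increase, suitably concentrated parts of $\mu$ must have self-overlap at least $q$ in every layer. Their free energy is bounded by the TAP functional (Appendix B). This functional can in turn be bounded by Slepian's inequality, which does not require $Q$ to be convex (Appendix C). An inequality for a single neuron then produces exactly the condition $\rho<1$ (Appendix A). A continuity argument gives Theorem 1 (Appendices D and E), and projecting $\mathbf C$ on the matrices $\mathbf P_k$ gives Theorems 2 and 3 (Appendix F).

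*Restricted and deep machines.*—The random RBM of Ref. [2] has two layers of width $N$, weight variance $g/N$ and bias variance $\sigma_b$. Both layers have the same $q$ and $\kappa$, and $\rho=g\kappa$. Let $\Sigma$ be the mean square of the off-diagonal covariances in the visible layer. For $g\kappa<1$, Appendix F gives

$$
\tilde D\to\frac{(1-q)^2}{\kappa}\,(1-g^2\kappa^2),\qquad N\Sigma\to\kappa\,\frac{g^2\kappa^2}{1-g^2\kappa^2}. \tag{8}
$$

Since $\kappa<1$, this covers the parameters $g=0.8$, $\sigma_b=0.1$ used there. The last fraction has the form of the operating point that Huang found for feedforward networks. The threshold $g\kappa=1$ is also the edge of chaos of a feedforward tanh network with the same $g$ and $\sigma_b$ [17].

For a deep Boltzmann machine with equal widths and couplings $g$ between consecutive layers only, the matrix in Eq. (7) is tridiagonal. When $\rho<1$, it is positive definite, and Schur complements give

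$$
\tilde D_s\to(1-q_s)^2\big[\kappa_s^{-1}-g^2\Lambda_{s-1}-g^2\Lambda'_{s+1}\big]. \tag{9}
$$

Here $\Lambda_s=(\kappa_s^{-1}-g^2\Lambda_{s-1})^{-1}$ is iterated upward from $\Lambda_0=0$, and $\Lambda'_s$ is iterated downward in the same way from $\Lambda'_{d+1}=0$. The first term of Eq. (9) is the dimensionality of independent neurons with unequal variances. The layers below and the layers above each subtract a positive amount from it.

*Summary.*—For random Boltzmann machines with centered Gaussian biases, the mean-field covariance is exact precisely when $\rho<1$. In that region, weak correlations reduce the dimensionality of every layer by a computable factor. On and beyond the AT surface, the dimensionality is no longer extensive. We do not determine the free energy for $\rho>1$, and we do not prove convergence of the particular message-passing iteration of Ref. [2]. Other bias distributions and trained weights also remain to be treated.

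## Appendix A: The fixed point and a single-neuron inequality

We write $|\cdot|$ for the Euclidean norm and $x_s$ for the restriction of $x$ to layer $s$. Vector inequalities are componentwise. "The cube" is the set of activity vectors with entries in $[-1,1]$, and "whp" means with probability tending to one. The letters $A$ and $c$ denote positive constants independent of $N$.

Besides Gaussian integration by parts, we use four standard facts; see Ref. [18] for the Gaussian ones.

- An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2L^2}$. This applies with $L=A/\sqrt N$ to $N^{-1}\ln Z$ and to its versions with restricted sums.
- The operator norm $\|\mathbf w\|$ has bounded moments and is at most $A$ whp.
- The Gibbs principle states that $\ln\mu(e^F)=\max_\nu[\nu(F)-\mathrm{KL}(\nu\|\mu)]$.
- Slepian's inequality: suppose that two continuous centered Gaussian processes on a compact set have equal variances and $\mathbb EX_xX_y\ge\mathbb EY_xY_y$. Then, for continuous deterministic $\varphi$, $\max(X+\varphi)$ is stochastically at most $\max(Y+\varphi)$.

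Let $T(v)=\mathbb E\tanh^2(\sqrt vz)$. This function is increasing, $T(v)/v$ is strictly decreasing, and $\psi'=(1-T)/2$. Equation (2) has a solution by Brouwer's theorem, and every solution is positive. If $q,q'$ are solutions with $a=\max_sq'_s/q_s>1$, then $v'\le av$. Hence $q'_s\le T(av_s)<aq_s$ for all $s$, a contradiction. The solution is therefore unique.

The matrix $\boldsymbol\kappa M$ is similar to the symmetric matrix $B_{st}=\sqrt{\alpha_s\kappa_s}\,g_{st}\sqrt{\alpha_t\kappa_t}$ through a diagonal matrix. Consequently

$$
Q(\delta)\le\rho\sum_s\alpha_s\delta_s^2/\kappa_s\qquad(\delta\in\mathbb R^d). \tag{A1}
$$

Let $S(m)$ be the entropy of a binary neuron with mean $m$, so that $S'(m)=-\mathrm{artanh}\,m$. Define

$$
G_\lambda(h)=\max_{|m|\le1}\big[hm+S(m)+\tfrac12\lambda m^2\big].
$$

**Lemma 1.** *Let $v_0>0$, $q_0=T(v_0)$ and $\kappa_0=\mathbb E\,\mathrm{sech}^4(\sqrt{v_0}z)$. For all $v\ge v_0$ and $\lambda\ge0$,*

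$$
\mathbb EG_\lambda(\sqrt vz)\le\psi(v_0)+\tfrac12(1-q_0)(v-v_0)+\tfrac12q_0\lambda+\tfrac14\kappa_0\lambda^2.
$$

*Proof.* On $[0,1)$, the function $k(m)=\mathrm{artanh}\,m-\lambda m$ is convex. Let $m_0$ be its largest zero and $k_+$ its positive part. For $h>0$, the unique maximizer $m(h)$ in $G_\lambda(h)$ solves $k(m)=h$, and $m(h)>m$ exactly when $h>k_+(m)$.

Let $h=\sqrt v|z|$ have density $p_v$, and put

$$
\pi(m)=p_v(k_+(m)),\qquad \pi_0(m)=p_{v_0}(\mathrm{artanh}\,m).
$$

A change of variables gives $\int_0^1\pi_0=1-q_0$ and $\int_0^1(1-m^2)\pi_0=\kappa_0$. Set $\Psi(\lambda,v)=\mathbb EG_\lambda(h)-\frac12(1-q_0)v$. Using $\int_a^\infty hp_v(h)\,dh=vp_v(a)$, we find

$$
2\partial_\lambda\Psi=\mathbb E\,m(h)^2,\qquad 2\partial_v\Psi=\frac{\mathbb E[h\,m(h)]}{v}-(1-q_0)=\int_0^1(\pi-\pi_0).
$$

Fix $\lambda$, and let $v$ maximize $\Psi$ on $[v_0,\infty)$. A maximizer exists because $\mathbb EG_\lambda(h)=O(\sqrt v)$. At $v=v_0$ we have $\pi\ge\pi_0$, so even a boundary maximizer is stationary. Thus $\int\pi=\int\pi_0$.

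Where $k>0$, both $k$ and $k'$ are positive and no larger than their values for $\lambda=0$. Since $v\ge v_0$, the function

$$
\ln\frac{\pi}{\pi_0}=\text{const}+\frac{\mathrm{artanh}^2m}{2v_0}-\frac{k_+^2}{2v}
$$

is nondecreasing. The two masses are equal and $1-m^2$ is decreasing, so $\int(1-m^2)\pi\le\kappa_0$.

On $[0,m_0]$, $\pi$ is constant and $\int_0^{m_0}(1-m^2)k'=\int_0^{m_0}2mk\le0$. Therefore

$$
1-\mathbb E\,m(h)^2=\int_{m_0}^1(1-m^2)k'\pi\ \ge\int_0^1\big[1-\lambda(1-m^2)\big]\pi\ \ge\ 1-q_0-\lambda\kappa_0.
$$

It follows that the Lipschitz function $\max_{v\ge v_0}\Psi(\lambda,v)$ has derivative at most $(q_0+\lambda\kappa_0)/2$ almost everywhere. At $\lambda=0$, the maximum is attained at $v_0$, by concavity of $\psi$. Integration in $\lambda$ proves the lemma. ∎

## Appendix B: Extracting a concentrated state

**Lemma 2.** *Fix an integer $n\ge1$ and any point $\bar m$ of the cube, which may depend on $\mu$. There are $\gamma\in\{2^{-1},\dots,2^{-n}\}$ and a distribution $\nu$, with mean $m$ and self-overlap $r=R(m,m)$, such that:*

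*(a) $\mathrm{KL}(\nu\|\mu)\le A\gamma N/n$.*

*(b) $\nu(e^{y\cdot(\sigma-m)})\le e^{|y|^2/2\gamma}$ for all $y$.*

*(c) Every distribution $\nu'$ with mean $m'$ satisfies $|m'-\bar m|^2\le|m-\bar m|^2+\frac2\gamma\mathrm{KL}(\nu'\|\mu)$.*

*(d) For $a=\gamma/\sqrt n$ and a standard Gaussian vector $z$ on any layer $s$,*

$$
\frac1N\mathbb E_z\ln\mu\big(e^{\sqrt a\,z\cdot\sigma_s}\big)\ge\frac a2\big[\alpha_s(1-r_s)-An^{-1/4}\big]-o(1).
$$

*Here $A$ does not depend on $n$, and $o(1)$ is uniform in $\mu$ and $\bar m$.*

*Proof.* For each $\gamma$, let $\nu_\gamma$ maximize

$$
|m'-\bar m|^2-\tfrac2\gamma\mathrm{KL}(\nu'\|\mu)
$$

over $\nu'$. The maximal value $J_\gamma$ lies in $[0,AN]$, and $J_{2\gamma}\ge J_\gamma+\mathrm{KL}(\nu_\gamma\|\mu)/\gamma$. One of the $n$ scales therefore satisfies (a). Fix it and put $\nu=\nu_\gamma$. Maximality gives (c).

Let $y_0=\gamma(m-\bar m)$ and $\mu_0\propto e^{y_0\cdot\sigma}\mu$. After expanding the square around $m$, maximality reads

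$$
\tfrac\gamma2|m'-m|^2-\mathrm{KL}(\nu'\|\mu_0)\le-\mathrm{KL}(\nu\|\mu_0).
$$

The choice $\nu'=\mu_0$ shows that $\nu=\mu_0$. Hence $\mathrm{KL}(\nu'\|\nu)\ge\frac\gamma2|m'-m|^2$ for all $\nu'$, and the Gibbs principle gives (b).

For (d), write $x=\sigma-m$. Then

$$
d\nu/d\mu=e^{y_0\cdot x+\mathrm{KL}(\nu\|\mu)},\qquad |x_s|^2=N_s(1-r_s)-2m_s\cdot x_s.
$$

By (b), the event $E=\{y_0\cdot x\le N^{2/3},\ m_s\cdot x_s\le N^{2/3}\}$ has $\nu$-probability tending to one. For $X=\nu(1_Ee^{\sqrt az\cdot x_s})$, this gives

$$
\mathbb E_zX\ge e^{aN_s(1-r_s)/2-o(N)}.
$$

Applying (b) first to $x$ and then to $x'$ gives

$$
\mathbb E_zX^2\le e^{aN_s(1-r_s)}\,\nu^{\otimes2}\big(e^{a(x_s\cdot x_s'-m_s\cdot x_s-m_s\cdot x_s')}\big)\le e^{aN_s(1-r_s)+5a^2N_s/\gamma}.
$$

By the Paley–Zygmund inequality, $X\ge\mathbb E_zX/2$ with probability at least $e^{-5a^2N_s/\gamma-o(N)}$. Since $\ln X$ is $2\sqrt{aN_s}$-Lipschitz in $z$, concentration implies

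$$
\mathbb E_z\ln X\ge\tfrac12aN_s(1-r_s)-ANa\sqrt{a/\gamma}-o(N).
$$

Finally, $\mathbb E_z\ln\mu(e^{\sqrt az\cdot\sigma_s})\ge\mathbb E_z\ln X-\mathrm{KL}(\nu\|\mu)-N^{2/3}$. Together with (a), this proves (d). ∎

In the rest of this appendix and in Appendix C, we add independent diagonal weights $w_{ii}\sim\mathcal N(0,2g_{ss}/N)$. This changes neither $\mu$ nor $f_N$, and it gives $\mathbb EH_0(x)H_0(y)=\frac N2Q(R(x,y))$. The TAP functional is

$$
\mathcal F(m)=\frac1N\Big[H(m)+\sum_iS(m_i)\Big]+\tfrac14Q\big(1-R(m,m)\big).
$$

The next proof uses many nearly orthogonal replicas, an idea of Subag and of Chen, Panchenko and Subag [19].

**Lemma 3.** *Fix $\gamma,\epsilon>0$. Whp, every distribution $\nu$ that satisfies (b), with mean $m$, obeys*

$$
N^{-1}\ln Z\le\mathcal F(m)+N^{-1}\mathrm{KL}(\nu\|\mu)+\epsilon.
$$

*Proof.* Fix an integer $k$. For $m'$ with entries in $\{j/k:|j|<k\}$, let $\pi'$ be the product distribution with mean $m'$. For $k$ replicas, put $x^l=\sigma^l-m'$ and

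$$
Y=\sum_{l}H_0(x^l)-\frac N4\sum_{l,l'}Q\big(R(x^l,x^{l'})\big).
$$

Then $\mathbb Ee^Y=1$. Markov's inequality and a union bound show that, whp, $\ln\pi'^{\otimes k}(e^Y)\le AN\ln(2k)$ for every $m'$. By the Gibbs principle,

$$
\nu^{\otimes k}(Y)\le k\,\mathrm{KL}(\nu\|\pi')+AN\ln(2k). \tag{B1}
$$

Choose $m'$ by rounding $m$ toward zero. Writing $\mathrm{Ent}$ for the entropy, we have

$$
\mathrm{KL}(\nu\|\pi')+\mathrm{Ent}(\nu)=\sum_i\big[S(m_i')-(m_i-m_i')\,\mathrm{artanh}\,m_i'\big]\le\sum_iS(m_i').
$$

By (b), the covariance of $\nu$ has norm at most $1/\gamma$. Up to errors tending to zero in $L^2(\nu^{\otimes k})$, uniformly in $\nu$, we therefore have

$$
R(x^l,x^l)=1-R(m,m)+O(k^{-2}),\qquad R(x^l,x^{l'})=O(k^{-2})\quad(l\ne l').
$$

Also, $\nu(H_0(x^l))=\nu(H)-H(m)+H_0(m-m')$, and the last term is $O(N/k^2)$ whp. Dividing Eq. (B1) by $kN$ gives

$$
\frac{\nu(H)+\mathrm{Ent}(\nu)}N\le\mathcal F(m)+\frac1N\sum_i\big[S(m_i')-S(m_i)\big]+\frac{A\ln(2k)}k+o(1).
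$$

The left side equals $N^{-1}[\ln Z-\mathrm{KL}(\nu\|\mu)]$. Since $S$ is uniformly continuous, taking $k$ large finishes the proof. ∎

## Appendix C: Maximizers of the TAP functional

For $u\in[0,\infty)^d$, put $\ell(u)=\frac12\sum_s\alpha_s(1-q_s)u_s$. When the bias variances are increased to $\theta+u$, the symbols $q,v,\kappa,f_{\rm RS}$ keep their original values.

**Lemma 4.** *Let $\rho<1$.*

*(i) Let the bias variances be $\theta+u$, with $u=u_N\ge0$ bounded. For each $\eta\in(0,1)$, whp every $m$ with $R(m,m)\ge q-\eta$ satisfies $\mathcal F(m)\le f_{\rm RS}+\ell(u)+A\eta$. The constant $A$ does not depend on $\eta$.*

*(ii) Let $u=0$ and $\epsilon>0$. There are $\eta>0$ and a random point $\bar m$ of the cube such that, whp, $|R(\bar m,\bar m)-q|\le\epsilon$ and*

$$
R(m,m)\ge q-\eta,\quad\mathcal F(m)\ge f_{\rm RS}-\eta\quad\Longrightarrow\quad|m-\bar m|\le\epsilon\sqrt N.
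$$

The sequential conditioning below is Bolthausen's [20]. Gaussian comparison after such conditioning was used by Celentano [21].

*Proof. Step 1: revealing finitely many directions.* On an enlarged probability space, write

$$
H_0(x)=\sum_{s,t}\sqrt{g_{st}/2N}\;x_s^T\mathbf G_{st}x_t,
$$

with independent standard Gaussian matrices $\mathbf G_{st}$. We reveal $K$ directions in each layer. For (i), take $K=0$.

For (ii), let $\Xi_s(c)=\mathbb E\tanh h\tanh h'$, where $h,h'$ are centered Gaussian with variance $v_s$ and covariance $c\in[0,v_s]$. Then $\Xi_s(0)=0$, $\Xi_s(v_s)=q_s$, and

$$
0<\Xi_s'=\mathbb E\,\mathrm{sech}^2h\,\mathrm{sech}^2h'\le\kappa_s.
$$

The sequence $q^0=0$, $q^{k+1}=\Xi(\theta+Mq^k)$ increases strictly in every component. It converges to $q$, since $0\le q-q^{k+1}\le\boldsymbol\kappa M(q-q^k)$. Put $a_s^k=(q_s^k-q_s^{k-1})^{1/2}$. Choose $K$ with $|q-q^K|<\epsilon$ and $\sum_s\alpha_s(q_s-q_s^K)<\epsilon^2/2$.

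Start from $y^0=b$ and $m^0=0$. At step $k\le K$, set

$$
m_i^k=\mathbb E_z\tanh\Big(y_i^{k-1}+\sqrt{[M(q-q^{k-1})]_s}\,z\Big),\qquad i\in s.
$$

Let $\phi_s^1,\dots,\phi_s^k$ be the Gram–Schmidt basis of $m_s^1,\dots,m_s^k$, completed arbitrarily in degenerate cases. Let $\Pi_s^k$ project on its orthogonal complement. Reveal $\Pi_s^{k-1}\mathbf G_{st}\phi_t^k$ and $\Pi_t^k\mathbf G_{st}^T\phi_s^k$. Given the past, these two vectors and $\Pi_s^k\mathbf G_{st}\Pi_t^k$ are independent and standard Gaussian on their respective subspaces.

Add independent Gaussian components in the finitely many missing directions. The revealed vectors become standard Gaussian vectors $\xi_{st}^k\in\mathbb R^{N_s}$ and $\tilde\xi_{ts}^k\in\mathbb R^{N_t}$, independent of the past. Set

$$
\zeta_{st}^k=\frac{\xi_{st}^k+\tilde\xi_{st}^k}{\sqrt2},\qquad y_s^k=y_s^{k-1}+\sum_t\sqrt{M_{st}}\,a_t^k\zeta_{st}^k.
$$

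Within a layer, the sequences $(m_i^k)_k$ are independent, identically distributed martingales with $\mathbb E(m_i^k)^2=q_s^k$. The law of large numbers gives

$$
\big|\sqrt{N_s}\,\phi_s^k-(m_s^k-m_s^{k-1})/a_s^k\big|=o(\sqrt N) \tag{C1}
$$

in probability. Put $\bar m=m^K$, so that $R(\bar m,\bar m)\to q^K$.

*Step 2: Gaussian comparison.* For $m$ in the cube, define

$$
\beta_t^k=\frac{m_t\cdot\phi_t^k}{\sqrt{N_t}}\quad(k\le K),\qquad\beta_t^{K+1}=\frac{|\Pi_t^Km_t|}{\sqrt{N_t}}.
$$

The self-overlap of $m$ is $r_t=\sum_{k\le K+1}(\beta_t^k)^2$. Decomposing each $\mathbf G_{st}$ into its revealed and unrevealed parts gives, uniformly on the cube,

$$
H_0(m)=\sum_{s,t}\sum_{k\le K}\sqrt{M_{st}}\,\beta_t^k\,m_s\cdot\zeta_{st}^k+H_0(\Pi^Km)+O_P(\sqrt N).
$$

For each block of the unrevealed term, compare the processes

$$
x^T\mathbf Gy+z|x||y|\qquad\text{and}\qquad|y|\,\xi\cdot x+|x|\,\tilde\xi\cdot y.
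$$

Their variances agree. The first covariance exceeds the second by

$$
(|x||x'|-x\cdot x')(|y||y'|-y\cdot y')\ge0.
$$

We apply Slepian's inequality conditionally on Step 1. The scalar terms, and the removal of $\Pi^K$ from the linear terms, cost $O_P(\sqrt N)$. Thus, on any compact set determined by Step 1, a whp upper bound on the maximum of

$$
\tilde{\mathcal F}(m)=\frac1N\sum_i\big[h_i(\beta)m_i+S(m_i)\big]+\tfrac14Q(1-r),\qquad h_s(\beta)=b_s+\sum_t\sum_{k\le K+1}\sqrt{M_{st}}\,\beta_t^k\zeta_{st}^k,
$$

also holds for $\mathcal F$, up to $o(1)$. Here the $\zeta_{st}^{K+1}$ are fresh standard Gaussian vectors.

For fixed $\beta$, the fields in layer $s$ are independent with law $\mathcal N(0,[\theta+u+Mr]_s)$. Below, the law of large numbers is uniform in $\beta,u,\lambda$, since these range over compact sets of fixed dimension.

*Step 3: the maximal value.* Suppose $r\ge q-\eta$. Let $\delta_s=(r_s-q_s)_+$ and $\lambda_s=\delta_s/\kappa_s$. In layer $s$, use

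$$
h_im_i+S(m_i)\le G_{\lambda_s}(h_i)-\tfrac12\lambda_sm_i^2.
$$

The field variance is at most $[v+u+M\delta]_s$, and $G_\lambda$ is even and convex. By Lemma 1, the average over the layer is at most

$$
\psi(v_s)+\tfrac12(1-q_s)[u+M\delta]_s-\frac{\delta_s^2}{4\kappa_s}+o(1).
$$

Furthermore,

$$
Q(1-r)=Q(1-q)-2\sum_s\alpha_s(1-q_s)(M\delta)_s+Q(\delta)+O(\eta).
$$

The terms linear in $\delta$ cancel. Equation (A1) yields, whp,

$$
\tilde{\mathcal F}(m)\le f_{\rm RS}+\ell(u)-\frac{1-\rho}4\sum_s\frac{\alpha_s\delta_s^2}{\kappa_s}+A\eta. \tag{C2}
$$

This proves (i).

*Step 4: the location of the maximum.* Let $u=0$, $r\ge q-\eta$ and $\tilde{\mathcal F}(m)\ge f_{\rm RS}-2\eta$. Constants may now depend on $K$. Equation (C2) gives $|r-q|=O(\sqrt\eta)$. Since $S''\le-1$,

$$
hm+S(m)\le\ln2\cosh h-\tfrac12(m-\tanh h)^2.
$$

It follows that $|m-\tanh h(\beta)|^2=O(N\sqrt\eta)$. By Eq. (C1), for $k\le K$ and $i\in s$,

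$$
\beta_s^k=\mathbb E\Big[\frac{m_i^k-m_i^{k-1}}{a_s^k}\tanh h_i(\beta)\Big]+O(\eta^{1/4}), \tag{C3}
$$

where the expectation is taken at fixed $\beta$.

Suppose that $\beta^j=a^j+O(\eta^{1/4})$ for $j<k$. The part of $h_i(\beta)$ formed from $b$ and the $\zeta^j$ with $j<k$ is then $y_i^{k-1}+O(\eta^{1/4})$ in $L^2$. The rest is an independent Gaussian of variance $[M(q-q^{k-1})]_s+O(\eta^{1/4})$. Averaging over it replaces $\tanh h_i(\beta)$ by $m_i^k+O(\eta^{1/4})$ in $L^2$. Equation (C3) then gives $\beta^k=a^k+O(\eta^{1/4})$.

By induction, this holds for all $k\le K$. Hence $R(m,\bar m)=q^K+O(\eta^{1/4})$, and for small $\eta$,

$$
N^{-1}|m-\bar m|^2=\sum_s\alpha_s(q_s-q_s^K)+O(\eta^{1/4})<\epsilon^2.
$$

Thus, whp, $\tilde{\mathcal F}<f_{\rm RS}-2\eta$ on the set $\{r\ge q-\eta,\ |m-\bar m|\ge\epsilon\sqrt N\}$. Step 2 proves (ii). ∎

## Appendix D: Cavity analysis of the overlap

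For $\tau\in[0,1]$, consider the machine with parameters

$$
\big(\tau g,\ \theta+(1-\tau)Mq\big). \tag{D1}
$$

It has the same $q,v,\kappa$, and its AT parameter is $\tau\rho$. Call a machine *$\epsilon$-confined* if

$$
\limsup_N N^{-1}\mathbb E\ln\mu^{\otimes2}(|R-q|>\epsilon)<0.
$$

By Gaussian concentration, this is equivalent to $\mu^{\otimes2}(|R-q|>\epsilon)$ being exponentially small whp, and also to its being exponentially small in expectation.

**Lemma 5.** *Let $\rho<1$. There is $\epsilon_0>0$, independent of $\tau$, such that $\epsilon_0$-confinement implies $\mathbb E\langle|R-q|^2\rangle=O(1/N)$. If the original machine is $\epsilon$-confined for every $\epsilon$, then*

$$
N^{-1}\mathbb E\|\mathbf C_{st}\|_F^2\to\alpha_s[(\boldsymbol\kappa^{-1}-M)^{-1}]_{st}. \tag{D2}
$$

*Proof.* This is Talagrand's cavity calculation [9], extended to several populations in Ref. [12]. We give it for $\tau=1$. Replacing $M$ by $\tau M$ leaves all constants uniform.

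Put $\Delta^{ll'}=R(\sigma^l,\sigma^{l'})-q$ and $\mathcal E=\mathbb E\langle|\Delta^{12}|^3\rangle+N^{-3/2}$. Define the $d\times d$ matrices

$$
U_2=\mathbb E\langle\Delta^{12}(\Delta^{12})^T\rangle,\qquad U_1=\mathbb E\langle\Delta^{12}(\Delta^{13})^T\rangle,\qquad U_0=\mathbb E\langle\Delta^{12}(\Delta^{34})^T\rangle.
$$

Fix $i\in s$, and replace the field on this neuron by

$$
b_i+\sqrt\lambda\sum_jw_{ij}\sigma_j+\sqrt{(1-\lambda)(Mq)_s}\,z.
$$

A subscript $-$ denotes omission of neuron $i$ from an overlap. Put $\Gamma^{ll'}=\sigma_i^l\sigma_i^{l'}(M\Delta_-^{ll'})_s$. For a function $F$ of $n$ replicas, integration by parts gives

$$
\frac d{d\lambda}\mathbb E\langle F\rangle_\lambda=\mathbb E\Big\langle F\Big[\sum_{l<l'\le n}\Gamma^{ll'}-n\sum_{l\le n}\Gamma^{l,n+1}+\frac{n(n+1)}2\Gamma^{n+1,n+2}\Big]\Big\rangle_\lambda. \tag{D3}
$$

In particular, $\mathbb E\langle F\rangle_\lambda\le A\,\mathbb E\langle F\rangle$ for $F\ge0$.

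Take $F=\Delta_t^{12}$, $\Delta_t^{13}$ or $\Delta_t^{34}$. Symmetry within a layer gives $\mathbb E\langle\Delta_s^{12}F\rangle=\mathbb E\langle(\sigma_i^1\sigma_i^2-q_s)F\rangle$. Expand around $\lambda=0$, to first order for $F_-$ and to zeroth order for $F-F_-$. By Eq. (D3) and Hölder's inequality, the remainders are $O(\mathcal E)$. Restoring $\lambda=1$ and neuron $i$ in the resulting second moments also costs $O(\mathcal E)$.

At $\lambda=0$, neuron $i$ is independent of the rest and has a field of variance $v_s$. The mean of $(\sigma_i^1\sigma_i^2-q_s)\sigma_i^l\sigma_i^{l'}$ is

$$
e_2=1-q_s^2,\qquad e_1=q_s-q_s^2,\qquad\text{or}\qquad e_0=\mathbb E\tanh^4(\sqrt{v_s}z)-q_s^2,
$$

according to the size of $\{l,l'\}\cap\{1,2\}$. Regard $e_j$ and $\alpha$ as diagonal matrices. Up to $O(\mathcal E)$, we obtain

$$
\begin{aligned}
U_2&=e_2\alpha^{-1}/N+e_2MU_2-4e_1MU_1+3e_0MU_0,\\
U_1&=e_1\alpha^{-1}/N+e_1MU_2+(e_2-2e_1-3e_0)MU_1+(6e_0-3e_1)MU_0,\\
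U_0&=e_0\alpha^{-1}/N+e_0MU_2+(4e_1-8e_0)MU_1+(e_2-8e_1+10e_0)MU_0.
\end{aligned}
$$

Here $e_2-2e_1+e_0=\boldsymbol\kappa$. The matrix $\boldsymbol\kappa'=e_2-4e_1+3e_0$ has entries $T'(v_s)\in[0,\kappa_s]$. In terms of $X=U_2-2U_1+U_0$ and $Y=U_2-4U_1+3U_0$, the system is triangular:

$$
\begin{aligned}
(I-\boldsymbol\kappa M)X&=\boldsymbol\kappa\alpha^{-1}/N+O(\mathcal E),\\
(I-\boldsymbol\kappa'M)Y&=O(N^{-1}+\mathcal E),\\
(I-\boldsymbol\kappa'M)U_0&=O(N^{-1}+\mathcal E+\|X\|+\|Y\|).
\end{aligned}
$$

Both matrices on the left have inverses bounded entrywise by $\sum_k(\boldsymbol\kappa M)^k$. Hence $\mathrm{tr}\,U_2\le A(N^{-1}+\mathcal E)$. Under $\epsilon$-confinement, $\mathcal E\le\epsilon\,\mathrm{tr}\,U_2+o(1/N)$. Taking $\epsilon_0\le1/(2A)$ proves the first assertion.

If confinement holds for every $\epsilon$, then $\mathcal E=o(1/N)$. Equation (D2) follows from the equation for $X$ and the identity $X_{st}=\mathbb E\|\mathbf C_{st}\|_F^2/(N_sN_t)$. ∎

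## Appendix E: Replica symmetry in the whole AT region

We prove Theorem 1, first for $\rho<1$.

*Step 1: the upper bound.* Let $f_N(u)$ be the free energy with bias variances $\theta+u$. Since $f_N(u)\le f_N(0)+\sum_s\alpha_s\sqrt{u_s}$, the maximum

$$
f_N^*=\max_{u\ge0}\,[f_N(u)-\ell(u)]
$$

is attained in a fixed compact set. Let $u_N$ be any bounded sequence that attains it up to $o(1)$. Apply Lemma 2 to the corresponding machine, with any $\bar m$.

For each of the $n$ possible values of $a$, the left side of Lemma 2(d) concentrates around the increase of $f_N$ when the $s$th component of $u_N$ is raised by $a$. By the choice of $u_N$, this increase is at most $\frac a2\alpha_s(1-q_s)+o(1)$. Lemma 2(d) therefore gives the first inequality below, and Lemmas 2(a) and 3 give the second. Whp,

$$
R(m,m)\ge q-An^{-1/4},\qquad\mathcal F(m)\ge f_N(u_N)-A/n. \tag{E1}
$$

Lemma 4(i) now shows that $\limsup f_N^*\le f_{\rm RS}+An^{-1/4}$. Since $n$ is arbitrary, $\limsup f_N^*\le f_{\rm RS}$.

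*Step 2: equality implies confinement.* Suppose that $f_N\to f_{\rm RS}$. By Step 1, the sequence $u_N=0$ attains $f_N^*$ up to $o(1)$, so Eq. (E1) applies to the original machine. Given $\epsilon$, take $\bar m$ from Lemma 4(ii) and choose $n$ large. Then $|m-\bar m|\le\epsilon\sqrt N$ whp.

For any $y$ in the cube, consider the event

$$
E=\{\pm R_s(y,\sigma-\bar m)>2\epsilon/\sqrt{\alpha_s}\}.
$$

If it is nonempty, the mean of $\mu(\cdot\,|E)$ is farther than $2\epsilon\sqrt N$ from $\bar m$. Lemma 2(c) gives $\mu(E)\le\exp(-2^{-n}\epsilon^2N)$, simultaneously for all $y$. Apply this to the first two terms of

$$
R(\sigma,\sigma')-q=R(\sigma',\sigma-\bar m)+R(\bar m,\sigma'-\bar m)+[R(\bar m,\bar m)-q].
$$

The machine is $A\epsilon$-confined, with $A$ independent of $\epsilon$. It is therefore confined at every level.

*Step 3: continuation.* Along the family (D1), integration by parts gives

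$$
\frac d{d\tau}\big(f_N^\tau-f_{\rm RS}^\tau\big)=-\tfrac14\mathbb E\langle Q(R-q)\rangle_\tau,\qquad f_N^0=f_{\rm RS}^0. \tag{E2}
$$

Let $\tau_*$ be the supremum of those $\tau$ for which the difference tends to zero on all of $[0,\tau]$. The derivative is bounded, so the difference also tends to zero at $\tau_*$.

The machine at $\tau_*$ is $\epsilon_0$-confined. For $\tau_*>0$ this is Step 2, and for $\tau_*=0$ it is Hoeffding's inequality for independent neurons. Integration by parts shows that $N^{-1}\mathbb E\ln\mu^{\otimes2}(|R-q|>\epsilon_0)$ is Lipschitz in $\tau$, uniformly in $N$. Thus $\epsilon_0$-confinement persists in a neighborhood of $\tau_*$. By Lemma 5, the right side of Eq. (E2) tends to zero there. Dominated convergence forces $\tau_*=1$.

Consequently $f_N\to f_{\rm RS}$. Step 2 and Lemma 5 give the remaining assertions for $\rho<1$. If $\rho=1$, apply the result at each $\tau<1$ and let $\tau\uparrow1$, using the bounded derivative in Eq. (E2). ∎

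## Appendix F: The covariance matrix and the dimensionality

Put

$$
p_t=\frac{\|\mathbf C_{tt}\|_F^2}{N^2}=\frac1{4N^2}\big\langle[(\sigma_t^1-\sigma_t^2)\cdot(\sigma_t^3-\sigma_t^4)]^2\big\rangle. \tag{F1}
$$

We treat both phases together by inserting a weight $\omega$ in disorder averages. For $\rho<1$, let $\omega=1$.

For $\rho\ge1$, fix a layer $s_0$, write $p=p_{s_0}$, and let $\omega=e^{-Lp}$. Since $\int_0^\infty Lp\,e^{-Lp/2}\,dL/L=2$, we can choose a deterministic $L\in[N^{1/4},N^{1/2}]$ such that

$$
\mathbb E[Lp\,e^{-Lp/2}]\le8/\ln N. \tag{F2}
$$

By Eq. (F1), $p$ is the Gibbs average of a nonnegative function. Its derivatives of any fixed order in the weights are therefore bounded by $Ap$. Those of $\omega$ are bounded by $ALp\,e^{-Lp/2}$. They are thus uniformly bounded and tend to zero in $L^1$.

Write $Y\approx Y'$ if $\omega(Y-Y')\to0$ in probability. Let $\hat q_s$ and $\hat\kappa_s$ be the averages of $m_i^2$ and $\chi_i^2$ over layer $s$, where $m$ is again the mean of $\mu$. For $|F|\le1$, the Cauchy–Schwarz inequality gives

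$$
\frac1N\sum_{i\in s}\mathrm{Cov}(\sigma_i,F)^2\le\frac{\|\mathbf C_{ss}\|}N\le\sqrt{p_s}. \tag{F3}
$$

When $p_s\approx0$, a uniformly chosen neuron of layer $s$ therefore factors out of any fixed joint moment.

**Lemma 6.** *In both phases, $p_t\approx0$ for every $t$, $\hat q\approx q$, and $\hat\kappa\approx\kappa$.*

*Proof.* For $\rho<1$, the first claim follows from Eq. (D2). For $\rho\ge1$, it holds for $s_0$, because $\omega p\le1/L$. Suppose it holds for $s$, and let $t\ne s$ satisfy $g_{st}>0$. The quantity

$$
W=\frac1{N^2}\sum_{i\ne j\in s}\ \sum_{k,l\in t}C_{ij}\,w_{ik}\,C_{kl}\,w_{jl}
$$

obeys $|W|\le\|\mathbf w\|^2\sqrt{p_sp_t}$. Hence $\mathbb E[\omega W]\to0$.

Integrate by parts in $w_{ik}$ and $w_{jl}$. Derivatives of $\omega$ are negligible. By Eq. (F3), the remaining derivative can be evaluated with $\sigma_i$, $\sigma_j$ and the pair $(\sigma_k,\sigma_l)$ independent. Under such a law, switching on two couplings $J_1\sigma_i\sigma_k+J_2\sigma_j\sigma_l$ gives

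$$
C_{ij}=J_1J_2\big[\chi_i\chi_jC_{kl}+O(|J|)\big].
$$

We conclude that $\mathbb E[\omega(1-\hat q_s)^2p_t]\to0$. Conditioning on all other neurons gives $\chi_i\ge\langle\mathrm{sech}^2[(b+\mathbf w\sigma)_i]\rangle$. Whp, $|b+\mathbf w\sigma|^2\le AN$ for all $\sigma$, and so $1-\hat q_s\ge c$. Thus $p_t\approx0$. Connectedness gives the claim for every layer.

Next remove two neurons $i,j\in s$, and mark the quantities of the remaining machine by a minus sign. Let $w_i,w_j$ be their vectors of weights to the remaining neurons. The marginal of $\mu$ on those neurons has density, relative to $\mu^-$, proportional to

$$
\cosh(b_i+w_i\cdot\sigma)\cosh(b_j+w_j\cdot\sigma),
$$

up to a factor between $e^{-|w_{ij}|}$ and $e^{|w_{ij}|}$. The displayed product is at least one. Its moments over the removed weights and biases are bounded uniformly in $\sigma$.

Deleting the rows and columns $i,j$ changes $p_t$ by $O(1/N)$. After this deletion, Eq. (F1) shows that $p_t/p_t^-$ and its inverse are bounded in probability. By Eq. (F2), $Lp$ leaves every compact subset of $(0,\infty)$ in probability. Since $L/N\to0$, it follows that $\omega-\omega^-\to0$ in probability. Also $p_t^-\approx0$ for all $t$.

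Put $x=\sigma-m^-$. In mean square under $\mu^-$, we then have $R(x,x')\approx0$ and $R(x,x)\approx1-\hat q^-$. For $y=\pm w_i\pm w_j$, and for $F=1$ or $F=\sigma/|\sigma|$, expanding the square with two replicas gives

$$
\mathbb E_y\Big|\big\langle F\,\big(e^{y\cdot x}-e^{[M(1-\hat q^-)]_s}\big)\big\rangle_-\Big|^2\approx0.
$$

Therefore $\hat q\approx\hat q^-$ and $m_i\approx\tanh(b_i+w_i\cdot m^-)$, and likewise for $j$. Given the remaining machine, these two fields are independent centered Gaussians of variance $[\theta+M\hat q^-]_s$. A second-moment computation with weight $\omega$ now shows that, for continuous $\varphi$,

$$
\frac1{N_s}\sum_{i\in s}\varphi(m_i)\approx\mathbb E_z\,\varphi\Big(\tanh\big(\sqrt{[\theta+M\hat q]_s}\,z\big)\Big).
$$

With $\varphi(m)=m^2$, this says that $\hat q$ approximately solves Eq. (2). Compactness and uniqueness give $\hat q\approx q$. The choice $\varphi(m)=(1-m^2)^2$ then gives $\hat\kappa\approx\kappa$. ∎

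Fix layers $s,t$. Write

$$
(\mathbf X,\mathbf Y)=\frac1N\sum_{i\in s,\,j\in t}X_{ij}Y_{ij},\qquad\pi_k=\alpha_s[(\boldsymbol\kappa M)^k\boldsymbol\kappa]_{st}.
$$

**Lemma 7.** *For fixed $k,k'$, we have $(\mathbf C,\mathbf P_k)\to\pi_k$ and $(\mathbf P_k,\mathbf P_{k'})\to\delta_{kk'}\pi_k$, in mean square with weight $\omega$.*

*Proof.* We use the following counting rule. Consider a fixed monomial in the weights, whose graph has $V$ vertices and $E$ distinct edges. Multiply it by a bounded function with bounded derivatives, such as $\omega$ times a product of Gibbs moments. Integrating by parts in each edge of multiplicity one bounds the expectation by $AN^{-E}$. The sum over vertex labels is therefore $O(N^{V-E})$. An edge of multiplicity at least three gains a further factor $N^{-1/2}$.

In $\mathbb E[\omega(\mathbf C,\mathbf P_k)]$, integrate by parts in all $k$ edges of the path. Derivatives of $\omega$ are negligible. What remains is the mixed derivative of $C_{i_0i_k}\prod_l\chi_{i_l}$, a fixed polynomial in the joint moments of the $k+1$ neurons. By Eq. (F3) and Lemma 6, we can evaluate it with these neurons independent.

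The perturbed law is then an Ising chain with couplings $J_1,\dots,J_k$. By the Markov property, its end-to-end covariance is

$$
J_1\cdots J_k\Big[\prod_l\chi_{i_l}+O(|J|)\Big].
$$

The mixed derivative is thus $\prod_l\chi_{i_l}^2$. Summing over paths and using $\h\kappa\approx\kappa$ gives $\mathbb E[\omega(\mathbf C,\mathbf P_k)]=\pi_k\mathbb E\omega+o(1)$.

In the second moment, two intersecting paths have $V-E\le1$. They are negligible after division by $N^2$. Disjoint paths give two independent chains and contribute $\pi_k^2\mathbb E\omega+o(1)$. This proves the first limit.

For $(\mathbf P_k,\mathbf P_{k'})$, the union of two different paths with the same endpoints contains a cycle. In the square of the sum of such terms, every component contains a cycle. Then $V-E\le0$, so the sum is negligible. Identical paths contribute $N^{-1}\sum\prod_ew_e^2\prod_l\chi_{i_l}^2$. In its first two moments, intersections are again negligible. Integration by parts replaces each $w_e^2$ by its variance, with a total error $O(1/N)$. The two moments are $\pi_k\mathbb E\omega+o(1)$ and $\pi_k^2\mathbb E\omega+o(1)$. ∎

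Let $\mathbf B_n=\sum_{k\le n}\mathbf P_k$. Lemma 7 gives

$$
0\le(\mathbf C-\mathbf B_n,\mathbf C-\mathbf B_n)=(\mathbf C,\mathbf C)-\sum_{k\le n}\pi_k+o(1), \tag{F4}
$$

with the error tending to zero in weighted mean square.

*Proof of Theorem 2.* Here $\omega=1$. By Theorem 1 and Eq. (D2), $\mathbb E(\mathbf C,\mathbf C)\to\sum_{k\ge0}\pi_k<\infty$. Taking expectations in Eq. (F4) and summing over blocks proves Eq. (5).

An entry $(\mathbf P_0\mathbf w\mathbf P_k)_{ij}$ is obtained by attaching neuron $i$ to the start of a path $i_0,\dots,i_k=j$. There are three cases.

- Paths that avoid $i$ give $\mathbf P_{k+1}$.
- Paths with $i_l=i$ for some $l\ge2$ create a cycle.
- Paths with $i_1=i$ give $\mathbf P_0\mathbf O\mathbf P_{k-1}$, except for the restriction that $i_0$ avoid the rest of the path. Removing that restriction adds only terms with a cycle or a triple edge.

By the counting rule, the terms with a cycle or a triple edge have expected squared Frobenius norm $o(N)$. Summing over $k\le n$ gives

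$$
\mathbf P_0\mathbf w\mathbf B_n=\mathbf B_{n+1}-\mathbf P_0+\mathbf P_0\mathbf O\mathbf B_{n-1},
$$

up to a Frobenius error $o(\sqrt N)$ in probability. Since $\|\mathbf P_0\|\le1$ and $\|\mathbf O\|\le\|\mathbf w\|^2$, Eq. (5) implies Eq. (6). ∎

*Proof of Theorem 3.* Let $\rho<1$. Equations (F4) and (5) show that, in $L^1$,

$$
N_s^{-1}\mathrm{tr}\,\mathbf C_{ss}^2\to[(\boldsymbol\kappa^{-1}-M)^{-1}]_{ss}.
$$

Also $N_s^{-1}\mathrm{tr}\,\mathbf C_{ss}=1-\hat q_s\to1-q_s$. This proves the first line of Eq. (7). Subtracting the diagonal contribution $\hat\kappa_s\to\kappa_s$ gives the limit of $N\Sigma$ in Eq. (8).

Now let $\rho\ge1$, and take $s=t=s_0$. The symmetric matrix $B$ of Appendix A has a positive unit Perron vector $e$. Hence

$$
[(\boldsymbol\kappa M)^{2k}]_{ss}=(B^{2k})_{ss}\ge\rho^{2k}e_s^2,
$$

and $\sum_k\pi_k=\infty$. Given $K$, choose $n$ with $\sum_{k\le n}\pi_k>K+1$. On the event $(\mathbf C,\mathbf C)\le K$, the error in Eq. (F4) exceeds one, while $\omega\ge e^{-K/\sqrt N}$. The probability of this event must therefore tend to zero.

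Thus $N^{-1}\mathrm{tr}\,\mathbf C_{ss}^2\to\infty$ in probability. Since $\mathrm{tr}\,\mathbf C_{ss}\le N_s$, we obtain $\tilde D_s\to0$. The counting rule gives $\mathbb E\|\mathbf B_n\|_F^2=O(N)$ for every fixed $n$, so Eq. (5) fails. The layer $s_0$ was arbitrary. ∎
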